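# Labels from Top-Down Clicks on Few Result Lists: A Quasi-Polynomial Approximation Scheme and a Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relevance labels can be derived from a click log by building a graph of pairwise preferences and cutting it into $K$ ordered classes. Finding the best such labeling is NP-hard for $K\ge3$. In this paper, we ask whether the problem becomes easier because users read results from the top and then stop. We assume only that each user reads a prefix of one of $r$ result lists. When $r$ is polylogarithmic in the size of the log, we give a deterministic quasi-polynomial-time algorithm that, for every $K$ and every fixed $\varepsilon>0$, finds a labeling whose disagreement with the users is within a factor $1+\varepsilon$ of the minimum. We also show that, under the Exponential Time Hypothesis (ETH), there is no polynomial-time scheme. For $n$ URLs and $K\ge\log_2 n$ labels, some fixed accuracy requires time $n^{(\log n)^{1-o(1)}}$, even when all users see the same list.

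**Categories and Subject Descriptors:** H.3.3 [Information Retrieval]: Search; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Click Logs, Ordered Partitions, Approximation Schemes

## 1. INTRODUCTION

A search engine needs labeled (query, URL) pairs to train its ranking function, and its click log is a much cheaper source of opinions than a panel of judges. A user who reads two results and clicks only one has expressed a preference. The preferences of different users conflict, so they must be reconciled before they can serve as labels.

Agrawal, Halverson, Kenthapadi, Mishra and Tsaparas [2] turned this task into an optimization problem. They weight the edge $(u,v)$ by the number of users who read both URLs, clicked $u$ and skipped $v$. They then seek $K$ ordered classes that agree with the edges as much as possible. They solve the case $K=2$ exactly, prove NP-hardness for $K=n$, and propose heuristics for more than two labels.

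What remains is the question behind their work: can one efficiently find labels that are nearly as faithful to the users as any labels can be? For arbitrary graphs the outlook is poor. With $K=n$, minimizing disagreement is the feedback arc set problem, which is hard to approximate within any constant [9, 15].

Click graphs, however, are not arbitrary. In the cascade view of browsing [5], a user scans the results from the top and at some point leaves. If every user read every URL, an optimal labeling could be found in polynomial time [18]. The difficulty therefore comes from users stopping at different depths. We study how much difficulty this creates.

**Contributions:** We consider logs in which each user grades a prefix of one of $r$ lists. The grades and depths are arbitrary. The *disagreement* of a labeling is the weight of the preferences it reverses plus half the weight of those it ties. Minimizing it is the same as maximizing the objective of [2].

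Our first result is a $(1+\varepsilon)$-approximation of the minimum disagreement for every $K$, including full rankings. For $n$ URLs and $N$ impressions, it runs in time $\exp(\mathrm{poly}(r,1/\varepsilon,\log nN))$. The main new ingredient is a structural fact: these graphs contain no large weighted analogue of an induced matching. As a consequence, for polylogarithmic $r$, polylogarithmically many bits about an unknown labeling tell every URL, to the accuracy we need, whether it is better off in the upper or the lower half of the labels.

Our second result is that quasi-polynomial time is necessary. Under ETH, there is no polynomial-time approximation scheme for $K\ge\log_2n$, even with one list and plain clicks and skips. Thus unequal reading depths alone turn a polynomial-time problem into one with a quasi-polynomial scheme and, under ETH, no polynomial one.

These are worst-case results, and the algorithm is not meant for practical use. We do not settle whether a polynomial-time scheme exists for constant $K$.

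## 2. RELATED WORK

Joachims [11] proposed extracting pairwise preferences from clicks. The labeling objective is due to Agrawal et al. [2]. Zwicker [18] studies the same objective as a voting rule. He proves NP-hardness for each $K\ge3$, and gives a polynomial-time algorithm when the net edge weights are differences of vertex scores. That case includes click logs in which everyone reads everything.

**Feedback Arc Sets:** General graphs admit an $O(\log n\log\log n)$-approximation [17, 7]. Every constant factor is hard under the Unique Games Conjecture [9], and a recent preprint proves NP-hardness for the equivalent vertex version [15]. We do not use these results.

**Rank Aggregation:** Kenyon-Mathieu and Schudy [12] give a polynomial-time scheme when all pairs are compared about equally often. Ailon [3] gives a $3/2$-approximation for aggregating rankings with ties, and Mathieu and Mauras [14] give a polynomial-time scheme for top-lists. In the last two models, each vote covers every candidate: a top-list places the unlisted candidates last. In our model, an unread URL is compared with nothing, so the pair weights need not be balanced or obey the triangle inequality.

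**Techniques:** Enumerating small samples of an unknown solution, and fixing the solution in batches, come from work on dense instances [4, 8]. Lemma 1 uses the sensitivity sampling of Langberg and Schulman [13]. Reductions of size $2^{\tilde O(\sqrt m)}$ are a known route to quasi-polynomial lower bounds [1], although our construction is different.

## 3. THE STRUCTURE OF CLICK LOGS

In this section we define the graphs that we consider and prove the two properties on which the algorithm rests.

### 3.1 Top-Down Logs

Let $V$ be a set of $n$ URLs. A *list* is an ordering of $V$. A *top-down log* consists of $r$ lists and $N$ *impressions*. An impression *reads* a prefix of one list and assigns a real *grade* to each URL that it reads. The length of the prefix is its *depth*. In the *binary* case the only grades are "clicked" and the lower grade "skipped". A page that shows only some URLs is a list whose remaining URLs are never read.

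Let $c(u,v)$ be the number of impressions that read both $u$ and $v$ and grade $u$ strictly above $v$. For $\beta\ge1$, a *$\beta$-preference graph* of the log is any rational weighting $w$ with
$$c(u,v)\le w(u,v)\le\beta\,c(u,v)\qquad\text{for all }u,v.$$
Write $t(u,v)=w(u,v)+w(v,u)$. We extend $c$, $w$ and $t$ to sets by summation, and put $\ell=\lceil\log_2(nN)\rceil+2$. Restricting to a subset of the URLs, or reversing all grades and edges, gives another graph of this kind.

**Remark:** Binary logs with $\beta=1$ give the preference graph that [2] sets out to construct, when users read from the top. The factor $\beta$ accommodates their probabilistic rule. If all reading probabilities are at least $p$, its expected weights, before pruning and after scaling, form a $(1/p)$-preference graph. In that case $r$ is the number of distinct *sets* of URLs displayed.

### 3.2 Sketching a Set of URLs

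A *$\theta$-sketch* of $S\subseteq V$ is a set $S'\subseteq S$ with integer multipliers $m_u\in[1,n]$ such that, for every $v\in V$, the sums
$$\sum_{u\in S'}m_uw(v,u)\quad\text{and}\quad\sum_{u\in S'}m_uw(u,v)$$
are within $\theta\,t(v,S)$ of $w(v,S)$ and $w(S,v)$, respectively.

**LEMMA 1.** *In a $\beta$-preference graph of a top-down log, for every $\theta\in(0,1]$, every set $S$ has a $\theta$-sketch described by $O(\beta r\ell^4/\theta^2)$ bits.*

PROOF. Let $\sigma(u)=\max_v t(u,v)/t(v,S)$, with $0/0=0$. We first show that
$$\sum_{u\in S}\sigma(u)=O(\beta r\ell^2).\tag{1}$$
Each ratio $t(u,v)/t(v,S)$ is at most $\beta$ times the sum, over the lists, of the same ratio computed from the counts of that list alone. We may therefore assume $r=1$ and $w=c$.

Let $u_1,u_2,\dots$ be the elements of $S$ in list order. Let $d_v(u,u')$ count the impressions that read $v$, $u$ and $u'$ and give $u$ and $u'$ different grades. If $j<i$, every impression that reads $u_i$ also reads $u_j$. Hence
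$$t(u_i,v)\le d_v(u_i,u_j)+t(u_j,v),\qquad d_v(u_i,u_j)\le t(u_i,v)+t(u_j,v).$$
Let $\psi_v(i)$ be the average of $d_v(u_i,u_j)$ over $j<i$, with $\psi_v(1)=0$. Averaging gives
$$|t(u_i,v)-\psi_v(i)|\le 2\,t(v,S)/i .$$
It follows that $\Psi_v=\sum_i\psi_v(i)$ is at most $O(\ell)\,t(v,S)$, and so
$$\frac{t(u_i,v)}{t(v,S)}\le\frac2i+O(\ell)\,\frac{\psi_v(i)}{\Psi_v}.$$

A nonzero $\Psi_v$ lies in $[1/n,nN]$. Divide the corresponding vertices $v$ into $O(\ell)$ groups within which $\Psi_v$ varies by at most a factor 2. The value $\psi_v(i)$ does not increase as $v$ moves down the list. So if $v_0$ is the first member of the group of $v$, then $\psi_v(i)/\Psi_v\le2\psi_{v_0}(i)/\Psi_{v_0}$. The right side sums to 2 over $i$. Adding over the groups proves (1).

Now let $\Lambda=C\ell/\theta^2$ for a large constant $C$. Let $p_u$ be the smallest power of two that is at least $\min\{1,\Lambda\sigma(u)+1/n\}$. Keep each $u\in S$ independently with probability $p_u$, and set $m_u=1/p_u$.

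Both estimates for $v$ are unbiased, and they are exact if $t(v,S)=0$. Otherwise each term with $p_u<1$ is at most $t(v,S)/\Lambda$, so each variance is at most $t(v,S)^2/\Lambda$. By Bernstein's inequality, an estimate fails with probability at most $2e^{-\theta^2\Lambda/3}\le1/(8n)$. By (1), the expected sample size is $O(\beta r\ell^3/\theta^2)$. A union bound and Markov's inequality give a sketch of that size. Each entry takes $O(\ell)$ bits. $\square$

### 3.3 Excluding Large Matchings

In an arbitrary graph, many vertices can each receive most of their incoming weight from a private set. The next lemma limits this in click graphs.

**LEMMA 2.** *In a $\beta$-preference graph of a top-down log, let $I_1,\dots,I_m$ be disjoint sets with union $I$, and let $v_1,\dots,v_m$ be vertices, not necessarily distinct. Suppose that $\theta\in(0,1]$ and $M_1,\dots,M_m>0$ satisfy*
$$w(I_i,v_i)\ge\theta M_i\quad\text{and}\quad w(I,v_i)+w(v_i,I_i)\le M_i\qquad\text{for all }i.$$
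*Then $m=O(\beta^2r^3\ell^4/\theta^2)$.*

PROOF. Put $M_i'=c(I,v_i)+c(v_i,I_i)$. Then $1\le M_i'\le nN$ and $c(I_i,v_i)\ge\theta M'_i/\beta$. For an impression $a$, let $n_a(i)$ be the number of vertices of $I_i$ that it grades above $v_i$. This is 0 if $a$ does not read $v_i$. We have $\sum_an_a(i)=c(I_i,v_i)$.

For each $i$, the pigeonhole principle gives a list and a power of two $s\le n$ such that the set $U_i$ of impressions of that list with $s\le n_a(i)<2s$ satisfies $2s|U_i|\ge\theta M_i'/(\beta r\ell)$. Let $M$ be the power of two with $M/2<M_i'\le M$. Call the triple (list, $s$, $M$) the *type* of $i$. There are at most $r\ell^2$ types.

Fix a type with $k\ge1$ indices, and consider only these indices. With $Q=M/s$ and $\rho=4\beta r\ell/\theta$, we have $|U_i|\ge Q/\rho$. It suffices to show that $k\le121\rho^2$.

Let $\mu_a$ be the number of sets $U_i$ that contain $a$. Among the $\mu_a^2$ ordered pairs $(i,j)$ of such indices, at least half have $v_j$ graded no higher than $v_i$ by $a$. For each of these, $a$ contributes at least $s$ to $c(I_i,v_j)$. Since $\sum_jc(I,v_j)\le kM$, we obtain
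$$\sum_a\mu_a^2\le2kQ.\tag{2}$$

Number the indices $1,\dots,k$ in nondecreasing order of the minimum depth in $U_i$. If $j<i$, then every $a\in U_i$ reads everything read by the shallowest impression in $U_j$. In particular, it reads $v_j$ and at least $s$ vertices of $I_j$. There are at least $\binom k2Q/\rho$ triples $(j,i,a)$ with $j<i$ and $a\in U_i$. Each falls into one of three cases.

1. *Impression $a$ grades $v_j$ no higher than $v_i$.* Then it contributes at least $s$ to $c(I_i,v_j)$. For each $j$, there are at most $Q$ such triples.
2. *Impression $a$ grades at least $s/2$ vertices of $I_j$ above $v_i$.* Then it contributes at least $s/2$ to $c(I_j,v_i)$. For each $i$, there are at most $2Q$ such triples.
3. *Neither holds.* Then $a$ grades $v_j$ above $v_i$, and grades at least $s/2$ vertices of $I_j$ no higher than $v_i$. So it contributes at least $s/2$ to $c(v_j,I_j)$. For each $j$, at most $2Q$ impressions do this. By (2) and the Cauchy–Schwarz inequality, they account for at most $\sqrt{2Q\cdot2kQ}=2Q\sqrt k$ triples with this $j$.

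Hence $(k-1)/(2\rho)\le3+2\sqrt k\le5\sqrt k$, which gives $k\le121\rho^2$. $\square$

## 4. COMPUTING LABELS FROM TOP-DOWN LOGS

### 4.1 Problem Statement and Complexity

A *labeling* is a map $L:V\to\{1,\dots,K\}$, where 1 is the best label. Classes may be empty, and we may assume $K\le n$. An edge $(u,v)$ is *forward* if $L(u)<L(v)$, *backward* if $L(u)>L(v)$, and *tied* otherwise.

**PROBLEM 1.** *Given $w$ and $K$, find a labeling that minimizes the disagreement*
$$D(L)=\sum_{L(u)>L(v)}w(u,v)+\frac12\sum_{L(u)=L(v)}w(u,v).$$

The net agreement $A(L)$ of [2] is the forward weight minus the backward weight. If $W$ is the total weight, then $A(L)=W-2D(L)$. A $(1+\varepsilon)$-approximation for Problem 1 therefore has $A(L)\ge A^*-\varepsilon(W-A^*)$, where $A^*$ is the optimum.

Top-down reading cannot help with exact optimization, or with the multiplicative approximation of $A$. To see this, take positions $i<j$ in one list. Let one impression of depth $j$ click only $i$, and let one of depth $j-1$ click everything it reads except $i$. Their combined effect on $A$ is that of the single edge $(i,j)$. Exchanging clicks and skips gives $(j,i)$. So one list reproduces the net agreement of any graph with integer weights. For approximating the disagreement, the situation is different.

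**THEOREM 1.** *There is a deterministic algorithm that, given a top-down log with $r$ lists, a $\beta$-preference graph of it, any $K$ and any $\varepsilon\in(0,1]$, returns a labeling of disagreement at most $1+\varepsilon$ times the minimum. Its running time is $\exp\big(O(\beta^3r^4\ell^{20}/\varepsilon^5)\big)$ times a polynomial in the input length.*

We prove Theorem 1 in Section 4.2. The proof of the following lower bound is in the Appendix.

**THEOREM 2.** *Assume ETH. There are constants $\varepsilon_0,C>0$ such that no deterministic algorithm approximates Problem 1 within $1+\varepsilon_0$ in time $n^{\log n/(\log\log n)^C}$. This holds for binary top-down logs with $r=1$, $\beta=1$ and $N\le n^3$, and for any choice of $K$ with $\log_2n\le K\le n$.*

### 4.2 Algorithm

The algorithm separates the upper half of the labels from the lower half and recurses. We first show that the better side for every vertex can be predicted from a short description. We then use such predictions to generate a small family of cuts that contains a nearly optimal one.

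#### 4.2.1 Predicting Sides

Fix a labeling $L$ and a threshold $1\le h<K$. Labels up to $h$ form the *upper* side, and the others form the *lower* side. Let $f_v(j)$ be the disagreement on the edges at $v$ when $v$ alone is relabeled $j$. Put
$$F_v^+=\min_{j\le h}f_v(j),\qquad F_v^-=\min_{j>h}f_v(j).$$
An *$\eta$-prediction* assigns to each $v$ a side whose value, $F_v^+$ or $F_v^-$, is at most $(1+\eta)\min\{F_v^+,F_v^-\}$.

**LEMMA 3.** *For every $L$, $h$ and $\eta\in(0,1]$, some $\eta$-prediction can be computed in polynomial time from $w$ and a description of $O(\beta^3r^4\ell^8/\eta^4)$ bits.*

PROOF. Let $\theta=\eta/40$ and $Z_v=F_v^++F_v^-$. Let $X$ and $Y$ be the sets of vertices on the upper and lower sides. For $j\ge h$, let $Y_j=\{u:h<L(u)\le j\}$. For $j>h$, define
$$\mathrm{out}_v(j)=\frac{w(v,Y_{j-1})+w(v,Y_j)}2,\qquad \mathrm{in}_v(j)=\frac{w(Y_{j-1},v)+w(Y_j,v)}2 .$$
Both are nondecreasing in $j$. With $\kappa_v=w(v,X)+w(Y,v)$, we have
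$$f_v(j)=\kappa_v+\mathrm{out}_v(j)-\mathrm{in}_v(j).\tag{3}$$
An upper label for $v$ makes all edges from $Y$ to $v$ backward. The label $j$ makes all edges from $v$ to $Y_j$ backward or tied. Therefore
$$w(Y,v)\le F_v^+,\qquad w(v,Y_j)\le2f_v(j).\tag{4}$$

We cannot afford to sketch every $Y_j$, so we select a few *landmark* labels. For each $v$, fix $j(v)>h$ with $f_v(j(v))=F_v^-$. Start with $j_0=h+1$. Given $j_{i-1}$, let $j_i$ be the smallest larger label for which some vertex $v_i$ has
$$j(v_i)=j_i\quad\text{and}\quad \mathrm{in}_{v_i}(j_i)-\mathrm{in}_{v_i}(j_{i-1})>\theta Z_{v_i}.$$
Stop when there is no such label. For any $v$, let $j'$ be the last landmark that is at most $j(v)$. By construction, $\mathrm{in}_v(j(v))-\mathrm{in}_v(j')\le\theta Z_v$. By (3),
$$f_v(j')\le F_v^-+\theta Z_v.\tag{5}$$

To count the landmarks, let $I_i=\{u:j_{i-1}\le L(u)\le j_i\}$. Then $w(I_i,v_i)>\theta Z_{v_i}$. By (4), we also have $w(Y,v_i)+w(v_i,I_i)\le2Z_{v_i}$, which in particular forces $Z_{v_i}>0$. The sets $I_i$ with odd $i$ are disjoint. Lemma 2, with $M_i=2Z_{v_i}$ and parameter $\theta/2$, shows that there are $O(\beta^2r^3\ell^4/\theta^2)$ landmarks.

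For each landmark $j$, the description contains $\theta$-sketches of $Y_{j-1}$ and $Y_j$. By (3) and (4), they estimate $f_v(j)-\kappa_v$ with error at most
$$2\theta\,t(v,Y_j)\le2\theta F_v^++4\theta f_v(j).$$
Let $E_v^-$ be the smallest of these estimates. Using $f_v(j)\ge F_v^-$ and (5), we get
$$F_v^--4\theta Z_v\le\kappa_v+E_v^-\le F_v^-+6\theta Z_v .$$

Reversing the edges and the label order exchanges the two sides and preserves $\kappa_v$. A second collection of sketches thus gives $E_v^+$, with the same bounds relative to $F_v^+$.

Assign $v$ to the side with the smaller estimate. If $F$ is the value of that side and $F'$ is the value of the other, then $F\le F'+10\theta(F+F')$. Hence $F\le(1+\eta)F'$. Lemma 1 gives the length of the description. $\square$

#### 4.2.2 Generating Candidate Cuts

A prediction is valid when one vertex moves and all others stay. To limit the interaction between moves, we fix the vertices in small batches, each of which moves in a single direction.

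**LEMMA 4.** *For $\gamma\in(0,1]$, one can enumerate a family of subsets of $V$ in time $\exp(O(\beta^3r^4\ell^{14}/\gamma^5))$, times a polynomial in the input length, with the following property. For every $L$ and $h$, there is a labeling $L'$ with $D(L')\le e^\gamma D(L)$ whose upper side belongs to the family.*

PROOF. Let $p$ be a power of two in $[\gamma/(80\ell),\gamma/(40\ell)]$. We modify $L$ in rounds, keeping a set $U$ of undecided vertices. Initially $U=V$. A decided vertex never moves again.

In a round, take the $p$-prediction of Lemma 3 for the current labeling. Let $U'$ be the vertices of $U$ assigned to the more frequently predicted side, with ties resolved toward the upper side. By symmetry, suppose that this is the upper side. Choose $B\subseteq U'$ by including each vertex with probability $p$, pairwise independently. Affine hashing over a field of characteristic two does this with a seed of $O(\log(n/p))$ bits.

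Declare all vertices of $B$ decided. Let $P$ be the set of vertices of $U'$ currently on the lower side $Y$. Simultaneously move each $v\in B\cap P$ to a label attaining $F_v^+$.

Let $D$ be the disagreement before the round, and let $b_v=f_v(L(v))$, so that $\sum_vb_v=2D$. For $v\in P$ we have $F_v^+\le(1+p)b_v$. Moving $v$ alone therefore adds at most $pb_v$.

Suppose that both $u$ and $v$ move. The true change on this pair exceeds the sum of the two individual changes by
$$(\text{cost if both move})+(\text{cost if neither moves})-(\text{cost if only }u\text{ moves})-(\text{cost if only }v\text{ moves}).$$
The first two costs are each at most $t(u,v)$, and the last two sum to $t(u,v)$. So the round adds at most
$$R=p\sum_{v\in B\cap P}b_v+\sum_{\{u,v\}\subseteq B\cap P}t(u,v).$$

Charge each pair in $P$ to an endpoint $v$ with $L(v)\ge L(u)$. The edges leaving $v$ in its charged pairs are backward or tied, so they weigh at most $2b_v$. By (4), the edges entering $v$ weigh at most $w(Y,v)\le F_v^+\le2b_v$. The pairs in $P$ thus have total weight at most $8D$, and
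$$\mathbb E[R]\le2p^2D+8p^2D=10p^2D.$$

Let $\delta=R/D$. If $D=0$, then $R=0$ and we set $\delta=0$. Let $\varphi=|B|/|U|$, so that $\mathbb E[\varphi]\ge p/2$. Then $\mathbb E[\varphi-\delta/(40p)]\ge p/4$. Choose a seed that attains at least this expectation. For this seed,
$$\varphi\ge p/4\qquad\text{and}\qquad\delta\le40p\varphi .$$

Continue until $U$ is empty. Over all rounds, the fractions $\varphi$ sum to at most $1+\frac12+\dots+\frac1n\le\ell$. So there are at most $4\ell/p$ rounds, and the disagreement grows by a factor of at most $e^{40p\ell}\le e^\gamma$.

The descriptions and seeds determine every batch and its side, without any further knowledge of $L$. Together they take $O(\beta^3r^4\ell^9/p^5)$ bits. Enumerate all such strings, and output the upper side whenever a string decides all vertices. $\square$

#### 4.2.3 Label Assignment

PROOF OF THEOREM 1. Set $\gamma=\varepsilon/(2\ell)$ and run Algorithm 1 on $(V,K)$. Lemma 4 applies in every recursive call, since induced subgraphs are preference graphs of restricted logs.

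**Algorithm 1** LABEL$(S,k)$

```
1: if k = 1 or S is empty, give all of S label 1 and return
2: h = ceil(k/2)
3: for each set X in the family of Lemma 4 for the graph on S do
4:    label X by LABEL(X, h)
5:    label S \ X by LABEL(S \ X, k - h), adding h to each label
6: end for
7: return the labeling of least disagreement found
```

The disagreement of a labeling with upper side $X$ is $w(S\setminus X,X)$ plus its disagreements inside $X$ and inside $S\setminus X$. By Lemma 4 and induction, LABEL$(S,k)$ has approximation ratio at most $e^{\gamma\lceil\log_2k\rceil}$. The recursion has depth at most $\ell$, so the final ratio is at most $e^{\varepsilon/2}\le1+\varepsilon$. Each call makes $\exp(O(\beta^3r^4\ell^{19}/\varepsilon^5))$ recursive calls, which gives the stated running time. $\square$

## 5. SUMMARY AND FUTURE WORK

When users read prefixes of polylogarithmically many lists, minimum disagreement has a quasi-polynomial approximation scheme for every number of labels. Under ETH, it has no polynomial-time scheme once $K\ge\log_2n$, even for a single list.

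Two questions remain. The first is whether a polynomial-time scheme exists for constant $K$, such as the five labels used in [2]. The second is the correct power of the logarithm. For one list, fixed small $\varepsilon$ and polynomially many impressions, the logarithm of the running time is $O(\log^{20}n)$ in Theorem 1 and at least $\log^{2-o(1)}n$ in Theorem 2.

## APPENDIX

## A. PROOF OF THEOREM 2

ETH asserts that, for some $\delta>0$, 3-SAT on $k$ variables has no deterministic $O(2^{\delta k})$-time algorithm. For a loopless multigraph $G$, let $\mathrm{unc}(G)$ be the minimum number of edges left uncut by a bipartition. We use the following standard consequence of the sparsification lemma [10], quasi-linear PCPs [6], and the linear-size reduction from MAX 3-SAT to MAX CUT [16].

**Fact.** *Under ETH, there are constants $\alpha,C_0>0$ such that no deterministic algorithm, given $G$ with $m$ edges and a number $z\in[0,m]$, distinguishes $\mathrm{unc}(G)\le z$ from $\mathrm{unc}(G)\ge z+\alpha m$ in time $2^{m/(\log m)^{C_0}}$.*

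We may assume that $G$ has no isolated vertices. We encode $G$ in a directed graph $H$ and then realize $H$, up to negligible error, by a single list.

### A.1 The Graph H

Let $q=\lceil\sqrt{2m}\rceil$. Create *hubs* $Z_0,\dots,Z_{10q}$ and edges $Z_{s-1}\to Z_s$ of weight $44m$. The gap between $Z_{s-1}$ and $Z_s$ is *slot* $s$. Group the slots into $2q$ consecutive *windows* of five, and write $(i,k)$ for the $k$-th slot of window $i$.

Give each vertex $x$ of $G$ a window $i_x\in\{1,\dots,q\}$ and a *row* in $\{1,\dots,q\}$, so that no two vertices share both. In the same way, give each edge $e$ a window $j_e\in\{q+1,\dots,2q\}$ and a row in $\{1,\dots,q\}$.

The other vertices of $H$ are *spins*, each with a low slot and a high slot. There is one spin for each vertex $x$ and five for each edge $e=xx'$.

| Spin | Low slot | High slot |
|---|---|---|
| $X_x$ | $(i_x,1)$ | $(i_x,3)$ |
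| $Y_e$ | $(i_x,2)$ | $(j_e,4)$ |
| $Y'_e$ | $(i_{x'},2)$ | $(j_e,2)$ |
| $T_e$ | $(j_e,3)$ | $(j_e,5)$ |
| $T'_e$ | $(j_e,1)$ | $(j_e,3)$ |
| $S_e$ | $(j_e,2)$ | $(j_e,4)$ |

We add three kinds of edges.

- *Bonds.* For each $e=xx'$, add six edges of weight 2:
$$X_x\to Y_e\to T_e\leftarrow S_e\to T'_e\leftarrow Y'_e\leftarrow X_{x'}.$$
- *Biases.* For each bond $a\to b$, add unit edges $Z_{s-1}\to a$ and $b\to Z_{s'}$, where $s$ is the high slot of $a$ and $s'$ is the low slot of $b$.
- *Fences.* For a spin $a$ that lies on $d$ bonds and has slots $s<s'$, add $Z_{s-1}\to a\to Z_s$ and $Z_{s'-1}\to a\to Z_{s'}$. Each of these four edges has weight $3d$.

A labeling is *canonical* if it gives the hubs and slots distinct labels in their natural order, and puts each spin in one of its two slots. This uses $K_0=20q+1$ labels.

**LEMMA 5.** *Every labeling of $H$, with any number of labels, has disagreement at least $43m+\mathrm{unc}(G)$. Some canonical labeling attains this value.*

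PROOF. Consider first a canonical labeling, and identify each spin with 0 if it is low and 1 if it is high. Each spin has exactly one backward fence. There are $6m$ bonds, so the fences cost $36m$. The two biases of a bond $a\to b$ cost $(1-a)+b$.

For a bond $a\to b$ other than $S_e\to T_e'$, the slots are ordered as low $a$, low $b$, high $a$, high $b$. The bond is backward exactly when $a=1$ and $b=0$. Together with its biases, it costs
$$2a(1-b)+(1-a)+b=1+[a\ne b].$$
For $S_e\to T'_e$, the order is low $b$, low $a$, high $b$, high $a$. The bond is backward unless $a=0$ and $b=1$. Together with its biases, it costs
$$2-2(1-a)b+(1-a)+b=2+[a=b].$$
So the path for $e=xx'$ costs 7 plus the number of violations among five equalities and one inequality. Minimizing over its five inner spins gives $7+[X_x=X_{x'}]$. The best canonical labeling therefore costs $43m+\mathrm{unc}(G)\le44m$.

Now consider any labeling. Breaking ties uniformly at random preserves the expected disagreement, so it suffices to consider linear orders. If the hubs are out of order, the cost is at least $44m$. Otherwise, a spin outside its two slots has two backward fences. Moving it to its low slot saves $3d$ on fences and adds at most $3d$ on bonds and biases. Doing this for every such spin gives the cost of a canonical labeling. $\square$

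### A.2 Realizing H with One List

Assign a *tier* to each vertex of $H$ as follows.

- The spins $Y_e$, $Y_e'$ and $S_e$ have tier 0.
- If $x$ has row $k$, then $X_x$ has tier $k$.
- If $e$ has row $k$, then $T_e$ has tier $q+k$ and $T_e'$ has tier $2q+k$.
- The hub $Z_s$ has tier $3q+1+s$.

The largest tier is $\tau=13q+1$, and every edge joins two different tiers. Let $n_H$ be the number of vertices of $H$ and $W_H$ its total weight. Put $\Gamma=n_HW_H$, which is polynomial in $m$, and $R=\Gamma^{2\tau}$.

Replace each vertex $a$ of tier $k$ by a *block* of $|a|=\Gamma^k$ consecutive URLs. List the blocks by increasing tier. Within a tier of $X$ spins, list them by increasing window. Within a tier of $T$ or $T'$ spins, list them by decreasing window. Tier 0 is listed arbitrarily.

Take an edge of weight $\omega$ between $a$ and $b$, where $b$ has the higher tier. Create $\omega R/(|a||b|)$ impressions that read to the end of block $b$. If the edge is $a\to b$, they click block $a$ and skip everything else they read. If it is $b\to a$, they skip block $a$ and click everything else they read.

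These impressions produce an *intended* weight $\omega R$, spread evenly over the pairs between blocks $a$ and $b$. They also produce a *stray* weight $\omega R|g|/|b|$ between $a$ and each block $g\ne a$ listed before $b$. Stray edges have the same direction relative to $a$ as the intended ones.

**LEMMA 6.** *For every $K\ge K_0$, the minimum disagreement $D^*$ of this log satisfies*
$$43m+\mathrm{unc}(G)\le D^*/R\le43m+\mathrm{unc}(G)+1.$$

PROOF. Given a labeling of the URLs, pick an independent uniformly random representative of each block. This labels $H$, and the disagreement on the intended edges is $R$ times the expected disagreement in $H$. Lemma 5 gives the lower bound.

For the upper bound, give each block its label from the best canonical labeling. The intended edges cost $R(43m+\mathrm{unc}(G))$. The stray edges for which $g$ has a lower tier than $b$ have total weight at most $W_HR\,n_H/\Gamma=R$.

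It remains to consider $g$ in the same tier as $b$. Each hub is alone in its tier, so the edge of $H$ is a bond. There are two cases.

1. *$b$ is an $X$ spin.* The bond is $b\to a$, and the low slot of $a$ is in the window of $b$. Since $g$ is listed before $b$, it lies in an earlier window. The stray edges $g\to a$ are forward.
2. *$b$ is a $T$ or $T'$ spin.* The bond is $a\to b$, and the high slot of $a$ is in the window of $b$. Since $g$ is listed before $b$, it lies in a later window. The stray edges $a\to g$ are forward.

These stray edges therefore cost nothing. $\square$

### A.3 Completing the Proof

The number of URLs satisfies $\Gamma^\tau\le n\le n_H\Gamma^\tau$. Hence $\log n=\Theta(\sqrt m\log m)$ and $K_0\le\log_2n$. There are $N\le W_HR\le n^3$ impressions, and the log can be built in time polynomial in $n$.

Let $\varepsilon_0=\alpha/100$. By Lemma 6, for large $m$, a $(1+\varepsilon_0)$-approximation distinguishes the two cases in the Fact. With $C=C_0+3$, its running time would be
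$$n^{\log n/(\log\log n)^{C}}=2^{O(m/(\log m)^{C_0+1})},$$
contradicting ETH. $\square$

**Remark:** The graph $H$ is itself the preference graph of a binary log with $r=O(m)$ lists, one for each edge, and impressions of depth two. Here $n$ and $N$ are polynomial in $m$. By Lemma 5 and the Fact, ETH also excludes a $(1+\varepsilon_0)$-approximation for $K=n$ in time $\exp(r^{1-\delta}\,\mathrm{polylog}(nN))$, for every fixed $\delta>0$. Some power of $r$ must therefore appear in the exponent of Theorem 1.
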